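\documentclass[letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nseq}{n_{\mathrm{seq}}}
\newcommand{\nfix}{n_{\mathrm{fix}}}

\begin{document}

\title[Dynamics Identification over Long Time Horizons]{Logarithmically Many
Experiments Identify the Dynamics of Cellular Switches and Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many noisy experiments are needed to identify the output of a
nonlinear differential equation model uniformly on a long interval $[0,T]$. Our
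starting point is the analysis of the Maximally Informative Next Experiment
(MINE) and the Expected Dynamics Estimator (EDE) in [V. Dinh, A. E. Rundell and
G. T. Buzzard, arXiv:1311.3261]. We consider models whose recurrent behaviour
consists of finitely many equilibria and hyperbolic limit cycles, with distinct
outputs and no closed chain of connections. This class contains all observable
Morse--Smale systems. For every prior, $O(\log T)$ experiments chosen by MINE
bring the EDE within a prescribed uniform distance of the true dynamics. A
reweighted MINE does the same for every individual trajectory, even under small
model mismatch. If the model contains a switch, no design improves on the order
$\log T$, and every design fixed in advance needs at least order $T$
experiments. Pulses and chaos require at least order $T$ experiments from all
designs, which gives a dichotomy for generic three-dimensional flows. The main
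tool is an inequality, independent of $T$, that bounds the uniform spread of an
ensemble of trajectories in terms of its largest pointwise variance.
\end{abstract}

\maketitle

\textbf{AMS subjects classification.} 62K05, 62L05, 37D15, 92C45.

\section{Introduction}

Many cellular processes are watched for much longer than it takes them to change
state. A cell may wait for hours after a death signal and then commit to
apoptosis within minutes \cite{albeck}, and a biochemical oscillator may be
followed over many periods. To resolve such a time course on a grid, the number
of measurements must grow in proportion to the length $T$ of the observation
window. When each measurement is expensive, one hopes that a model, used
sequentially, can do much better.

The Maximally Informative Next Experiment (MINE) of \cite{dong,donahue} is built
on this hope. It maintains a probability distribution on the unknowns and
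measures next at the time where the predicted output has the largest variance.
Dinh, Rundell and Buzzard \cite{DRB} paired this rule with the mean of the
predicted outputs, which they called the Expected Dynamics Estimator (EDE). They
proved that the EDE converges when the parameters, or the outputs and times, are
discretized. They also expected MINE to be faster than a space-filling design.
Their theorems give no bound on the number of experiments, so they do not say
whether, or for which systems, this is the case.

Other general results do not address the dependence on $T$. Sontag
\cite{sontag} showed that $2N+1$ exact measurements identify an analytic model
with $N$ parameters. Recent work gives such counts for other analytic inverse
problems \cite{APSS}, and H\"older stability for a fixed problem
\cite{carstea}. The theory of information-maximizing designs
\cite{paninski,kujala} describes a fixed problem as the number of observations
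tends to infinity. Large savings are known for special signals: a step can be
located by noisy bisection \cite{BZ,CWN}, and a frequency by measuring at
geometrically spaced times \cite{kitaev}. These procedures are tailored to the
shape of the signal. In the opposite direction, entropy is known to bound the
data rate needed to track a dynamical system \cite{LM}.

We therefore study two questions.
\begin{enumerate}
\item[(A)] How does the number of noisy experiments needed for uniform accuracy
on $[0,T]$ depend on the qualitative dynamics of the model?
\item[(B)] Does MINE, which is told nothing about the phase portrait, attain
this number?
\end{enumerate}
We answer them for a class that we call \emph{switch-and-clock models}
(Definition~\ref{def}). It contains every Morse--Smale system with an observable
output, in any dimension. It also allows the parameter range to cross
saddle-node, pitchfork and Hopf bifurcations of equilibria. For a fixed noise
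level and a fixed small tolerance, the orders of growth are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Model & Sequential designs & Fixed designs\\
\hline
switch-and-clock, with a switch & $\log T$ & $T$ to $T\log T$\\
pulse with unknown onset & $T$ to $T\log T$ & $T$ to $T\log T$\\
observable chaos & $T$ to $T\log T$ & $T$ to $T\log T$\\
\hline
\end{tabular}
\end{center}

\noindent
MINE attains the order $\log T$ for every prior. Thus it needs exponentially
fewer experiments than any design fixed in advance.

The obstacle is that MINE controls the variance at each single time, whereas the
goal is a small error at all times at once. On a long interval these are very
different requirements. Our main new step, Theorem~\ref{thm:var}, shows that for
switch-and-clock models the first implies the second, with constants that depend
on neither the horizon nor the distribution. To turn this into a number of
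experiments we use ideas from learning theory: the information budget of
\cite{FSST,YB}, and the weighting of pairs of distant hypotheses in
\cite{dasgupta,GKR,TD}. On the dynamical side we use the persistence of Morse
decompositions \cite{conley}. Polynomial growth of the number of orbits, of
which Lemma~\ref{lem:cover} is a version with parameters, is familiar for
Morse--Smale diffeomorphisms; see for example \cite{CdP}.

\bigskip
Section~\ref{sec:frame} sets out the models and designs. In
Section~\ref{sec:mine} we prove the variance inequality and the logarithmic
bound for MINE (Theorems~\ref{thm:var} and~\ref{thm:mine}).
Section~\ref{sec:mismatch} treats individual trajectories, general noise and
model mismatch (Theorem~\ref{thm:every}). Section~\ref{sec:lower} contains the
lower bounds and the dichotomy (Theorems~\ref{thm:lower}
and~\ref{thm:dichotomy}). The lemmas are proved in Section~\ref{sec:lemmas}.
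Section~\ref{sec:examples} applies the results to a toggle switch and an
oscillator, and shows that none of the three hypotheses can be removed.

\section{Mathematical framework}\label{sec:frame}

\subsection{Model formulation}
We consider
\[
\dot x=\alpha(\omega,x),\qquad x(0)=x_0,\qquad
f(\theta,t)=\beta(\omega,x(t))\in\RR^L .
\]
The state $x$ lies in a smooth manifold $X$, usually an open subset of Euclidean
space, and $\omega\in\RR^N$ is a vector of parameters. The unknown is
$\theta=(\omega,x_0)$. It belongs to a compact set $\Theta\subset\RR^N\times X$
that is forward invariant: $(\omega,x(t))\in\Theta$ for all $t\ge0$. The maps
$\alpha$ and $\beta$ are $C^1$ on a neighbourhood of $\Theta$. If the initial
state is a known function of $\omega$, one uses a prior carried by the graph of
that function.

By compactness there is $B\ge1$ with $|f|\le B$ and $|\partial_t f|\le B$. We
write $f_\theta=f(\theta,\cdot)$ and $\|u\|_T=\sup_{0\le t\le T}|u(t)|$, and we
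always take $T\ge2$. Let $\cN(T,\delta)$ be the least number of points
$\theta_j\in\Theta$ such that every $f_\theta$ is within $\delta$ of some
$f_{\theta_j}$ in this norm.

Put $M_\omega=\{x:(\omega,x)\in\Theta\}$. A \emph{closed orbit} is an
equilibrium or a periodic orbit. A \emph{complete orbit} in $M_\omega$ is a
solution that stays in $M_\omega$ for all $t\in\RR$.

\begin{definition}\label{def}
The model is a \emph{switch-and-clock model} if each nonempty $M_\omega$
contains finitely many closed orbits $\Lambda_1,\dots,\Lambda_q$ with the
following properties.
\begin{enumerate}
\item[(A1)] Every other complete orbit in $M_\omega$ tends to some $\Lambda_i$
as $t\to-\infty$, and to some $\Lambda_j$ with $j>i$ as $t\to+\infty$.
\item[(A2)] Those $\Lambda_i$ that are not equilibria are hyperbolic.
\item[(A3)] If $x\in\Lambda_i$ and $x'\in\Lambda_j$ with $i\ne j$, then
$f_{(\omega,x)}$ and $f_{(\omega,x')}$ are different functions on $[0,\infty)$.
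\end{enumerate}
\end{definition}

The number $q$ and the ordering may change with $\omega$. Equilibria may be
degenerate, no transversality is required, and $\omega$ need not be
identifiable. Every Morse--Smale flow satisfies (A1) and (A2) \cite{smale}.

\subsection{Expected Dynamics Estimator and designs}
Let $g$ denote the true dynamics. An experiment at time $t_i\in[0,T]$ returns
$d_i=g(t_i)+e_i$, where $e_i$ is noise. Given a probability measure $\pi$ on
$\Theta$ (the prior) and $\lambda>0$, define
\[
p_n(d\theta)\propto
\exp\Big(-\lambda\sum_{i=1}^n|d_i-f(\theta,t_i)|^2\Big)\,\pi(d\theta),
\qquad
\hat D_n(t)=E_{p_n}[f(\theta,t)].
\]
The function $\hat D_n$ is the EDE of \cite{DRB}. For a probability measure
$\mu$ on $\Theta$, let
\begin{equation}\label{eq:V}
V_\mu(t)=E_\mu\big|f(\theta,t)-E_\mu f(\theta,t)\big|^2
=\frac12\iint|f_\theta(t)-f_{\theta'}(t)|^2\,d\mu\,d\mu .
\end{equation}
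We use the relaxed form of MINE from \cite{DRB}. For a fixed $C\ge1$, it allows
any measurable choice of $t_{n+1}\in[0,T]$ with
\begin{equation}\label{eq:mine}
\max_{0\le t\le T}V_{p_n}(t)\le C\,V_{p_n}(t_{n+1}).
\end{equation}
We write $\cF_n$ for the $\sigma$-field generated by the first $n$ observations
and by $t_1,\dots,t_{n+1}$.

To compare designs, suppose the $e_i$ are independent $N(0,\sigma^2I)$ with
$\sigma>0$. Let $\nseq(T,\epsilon)$ be the least $n$ for which some design with
$n$ experiments and some estimator $\hat D$ satisfy
\[
P\big(\|\hat D-g\|_T\le\epsilon\big)\ge 3/4
\qquad\text{whenever } g=f_\theta,\ \theta\in\Theta .
\]
Here each time may depend on the earlier data. Define $\nfix(T,\epsilon)$ in the
same way for designs whose times are chosen before any data are seen.
Randomization is allowed in both cases.

\section{Uniform identification by MINE}\label{sec:mine}

\subsection{Pointwise variance controls the uniform error}

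\begin{theorem}\label{thm:var}
For a switch-and-clock model and each $\epsilon>0$ there is $c(\epsilon)>0$ such
that, for every $T$ and every probability measure $\mu$ on $\Theta$,
\[
\max_{0\le t\le T}V_\mu(t)\le c(\epsilon)
\quad\Longrightarrow\quad
E_\mu\big\|f_\theta-E_\mu f_\theta\big\|_T\le\epsilon .
\]
\end{theorem}

It may help to see first how such a statement can fail. If a short pulse occurs
at a uniformly distributed time, the variance is $O(1/T)$ everywhere, yet almost
every trajectory is far from the mean. A switch is different because it leaves a
lasting trace. If its time is uncertain, then the variance is large near the
median switching time. Small variance therefore pins down all switching times.
Between switches the outputs are nearly periodic, and two periodic signals that
disagree once must disagree for a fixed fraction of the time.

We rely on two lemmas, which are proved in Section~\ref{sec:lemmas}. The first
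describes the shape of a trajectory, and the second counts trajectories.

\begin{lemma}\label{lem:plateau}
Consider a switch-and-clock model and let $\delta>0$. There exist a partition of
$\Theta$ into finitely many Borel sets, called cells, a finite set $\mathcal H$
of Lipschitz functions $\RR\to\RR^L$ of period $1$, constants $q\in\mathbb N$,
$S\ge1$, $b>0$, and Borel functions
\[
0=\tau_0\le\tau_1\le\dots\le\tau_q=\infty
\]
on $\Theta$, such that the \emph{plateaus}
$P_i(\theta)=[\tau_{i-1}(\theta)+S,\tau_i(\theta))$, $1\le i\le q$, have the
following properties.

\smallskip
a) For each $\theta$ and $i$ there are $h\in\mathcal H$, $\nu\in[0,S]$ and
$\varphi\in[0,1]$ with
\[
|f_\theta(t)-h(\nu t+\varphi)|\le\delta\qquad\text{for all }t\in P_i(\theta).
\]

b) If $\theta,\theta'$ lie in the same cell and
$t\in P_i(\theta)\cap P_j(\theta')$ with $i\ne j$, then
\[
\int_t^{t+S}|f_\theta(s)-f_{\theta'}(s)|^2\,ds\ge b .
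\]
\end{lemma}

Some plateaus may be empty. Every time that is not in a plateau of $\theta$ lies
in one of the $q$ \emph{transients} $[\tau_i(\theta),\tau_i(\theta)+S)$,
$0\le i<q$.

\begin{lemma}\label{lem:cover}
For a switch-and-clock model and each $\delta>0$ there is $K$ such that
$\cN(T,\delta)\le T^K$ for all $T\ge2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Apply Lemma~\ref{lem:plateau} with $\delta=\epsilon/16$. Let $m$ be the number
of cells, let $B_1\ge1$ be a common Lipschitz constant for $\mathcal H$, and put
$R=(2q+2)S$. Write $v=\max_{t\le T}V_\mu(t)$. We let $\eta>0$ be chosen later
and assume that $v<b\eta^2/(2R)$.

\medskip
\emph{Step 1: the switching times are concentrated.}
Fix a cell $Q$, an index $1\le i<q$, and $a\ge0$ with $a+R\le T$. Suppose that
$\theta,\theta'\in Q$ satisfy $\tau_i(\theta)\le a$ and
$\tau_i(\theta')\ge a+R$. The transients of $\theta$ and $\theta'$ have total
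length at most $2qS$, which is less than $R-S$. So some $t\in[a,a+R-S]$ lies in
a plateau of each. The plateau of $\theta$ has index greater than $i$, and that
of $\theta'$ has index at most $i$. By Lemma~\ref{lem:plateau}(b),
\[
\int_a^{a+R}|f_\theta-f_{\theta'}|^2\ge b .
\]
Integrating over such pairs and using \eqref{eq:V}, we obtain
\begin{equation}\label{eq:quantile}
\mu\big(Q\cap\{\tau_i\le a\}\big)\;\mu\big(Q\cap\{\tau_i\ge a+R\}\big)
\le \frac{2Rv}{b}<\eta^2 .
\end{equation}

Discard the cells with $\mu(Q)<\eta$. For each remaining cell and each
$1\le i<q$, put $\tau_i^*=\min(\tau_i,T)$ and
\[
a_{Q,i}=\min\big\{s:\mu(Q\cap\{\tau_i^*\le s\})\ge\eta\big\}.
\]
The part of $Q$ on which $\tau_i^*<a_{Q,i}$ has measure at most $\eta$. The part
on which $\tau_i^*\ge a_{Q,i}+R$ is empty if $a_{Q,i}+R>T$, and otherwise has
measure less than $\eta$ by \eqref{eq:quantile}. Discard these parts too. We are
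left with a set $G$ such that $\mu(G)\ge1-2mq\eta$ and
\[
\tau_i^*(\theta)\in[a_{Q,i},\,a_{Q,i}+R)\qquad(\theta\in G\cap Q,\ 1\le i<q).
\]

\medskip
\emph{Step 2: a common partition of time.}
Call the intervals $[0,S]$ and $[a_{Q,i},a_{Q,i}+R+S]$ \emph{windows}. There are
at most $mq$ of them, and within $[0,T]$ they cover all transients of all
$\theta\in G$. Cut $[0,T]$ at the endpoints of the windows. This produces at
most $2mq+1$ closed intervals $J$ of positive length. Each $J$ is of one of two
types: either $|J|\le R+S$, or for every $\theta\in G$ the interior of $J$ lies
in a single plateau of $\theta$.

\medskip
\emph{Step 3: a large difference is visible on average.}
Let $\theta,\theta'\in G$ and $u=f_\theta-f_{\theta'}$, and suppose that
$|u(t_0)|>8\delta$ for some $t_0\in J$. We claim that
\begin{equation}\label{eq:visible}
\big|\{t\in J:|u(t)|\ge\delta\}\big|\ge\kappa|J|,\qquad
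\kappa=\min\Big\{1,\ \frac{\delta}{B(R+S)},\ \frac1{4k^2}\Big\},
\end{equation}
where $k=\lceil 2B_1/\delta\rceil$.

Since $u$ is $2B$-Lipschitz, $|u|\ge\delta$ on a subinterval of $J$ of length at
least $\min(|J|,\delta/B)$. This proves the claim when $|J|\le R+S$.

For an interval of the second type, Lemma~\ref{lem:plateau}(a) shows that $u$ is
within $2\delta$ on $J$ of a function
\[
u_0(t)=h(\nu t+\varphi)-h'(\nu't+\varphi'),\qquad h,h'\in\mathcal H .
\]
Divide the torus $\RR^2/\mathbb Z^2$ into $k^2$ squares of side $1/k$. There is
a set $A\subset[0,|J|/2]$ of measure at least $|J|/(2k^2)$ that is mapped into a
single square by $s\mapsto(\nu s,\nu's)$. Fix $s_0\in A$ and let
$A'=\{|s-s_0|:s\in A\}$. Then $A'\subset[0,|J|/2]$ has measure at least
$|J|/(4k^2)$. For $s\in A'$, both $\nu s$ and $\nu's$ are within $1/k$ of an
integer, and so
\[
|u_0(t_0\pm s)-u_0(t_0)|\le 2B_1/k\le\delta .
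\]
At least one of the sets $t_0+A'$ and $t_0-A'$ lies in $J$. On that set
$|u|>8\delta-2\delta-\delta-2\delta=3\delta$. This proves \eqref{eq:visible}.

\medskip
\emph{Step 4: conclusion.}
Let $\xi$ be the sum of the uniform probability measures on the intervals $J$.
By \eqref{eq:visible}, if $\theta,\theta'\in G$ and
$\|f_\theta-f_{\theta'}\|_T>8\delta$, then
$\int|f_\theta-f_{\theta'}|^2d\xi\ge\kappa\delta^2$. By \eqref{eq:V}, the
average of this integral over all pairs is at most $2(2mq+1)v$. Jensen's and
Markov's inequalities now give
\begin{align*}
E_\mu\|f_\theta-E_\mu f_\theta\|_T
&\le\iint\|f_\theta-f_{\theta'}\|_T\,d\mu\,d\mu\\
&\le 8\delta+2B\Big(4mq\eta+\frac{2(2mq+1)v}{\kappa\delta^2}\Big).
\end{align*}
Choose $\eta$ so that $8Bmq\eta\le\epsilon/4$. Then choose
$c(\epsilon)<b\eta^2/(2R)$ so small that the term containing $v$ contributes at
most $\epsilon/4$ when $v\le c(\epsilon)$. None of these choices involves $T$ or
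$\mu$.
\end{proof}

\subsection{The number of experiments}
We now analyze MINE itself. In the next theorem the truth is drawn from the
prior, but the prior is arbitrary. It may depend on $T$, and it may put all of
its mass on trajectories that switch very late.

\begin{theorem}\label{thm:mine}
Consider a switch-and-clock model. Let $\sigma,\epsilon,\eta>0$ and $C\ge1$.
There is a constant $K$ such that the following holds for every $T\ge2$ and
every prior $\pi$. Suppose that $g=f_\theta$ with $\theta$ drawn from $\pi$,
that the errors are independent $N(0,\sigma^2I)$, that $\lambda=1/(2\sigma^2)$,
and that the times satisfy \eqref{eq:mine}. Then
\[
P\big(\|\hat D_n-g\|_T\le\epsilon\ \text{ for all } n\ge K\log T\big)\ge1-\eta .
\]
\end{theorem}

Each experiment made while the variance is large yields a fixed amount of
information. By Lemma~\ref{lem:cover}, only $O(\log T)$ information is available
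at any fixed resolution. The variance must therefore soon be small, and then
Theorem~\ref{thm:var} applies.

\begin{proof}[Proof of Theorem~\ref{thm:mine}]
By conditioning on any auxiliary randomness, we may assume that the rule is
deterministic. With this choice of $\lambda$, $p_n$ is the conditional law of
$\theta$ given $\cF_n$. Let $v_n=\max_{t\le T}V_{p_n}(t)$, and put
$s^2=\sigma^2+B^2$.

Let $Q$ be the conditional law of $d_{n+1}$ given $\cF_n$, and let
$\bar d=\hat D_n(t_{n+1})$ be its mean. By Hoeffding's lemma,
$\log E_Q\exp\langle w,d_{n+1}-\bar d\rangle\le s^2|w|^2/2$ for all
$w\in\RR^L$. The variational formula for relative entropy then gives
\[
\KL\big(N(y,\sigma^2I)\,\|\,Q\big)
\ge\sup_w\Big(\langle w,y-\bar d\rangle-\frac{s^2|w|^2}2\Big)
=\frac{|y-\bar d|^2}{2s^2}.
\]
Take $y=f(\theta,t_{n+1})$ and average. By \eqref{eq:mine}, the conditional
mutual information satisfies
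\begin{equation}\label{eq:gain}
I(\theta;d_{n+1}\mid\cF_n)\ge\frac{E\,V_{p_n}(t_{n+1})}{2s^2}
\ge\frac{E\,v_n}{2Cs^2}.
\end{equation}

Next let $P_\theta$ be the law of $(d_1,\dots,d_n)$ given $\theta$. Let
$\theta_1,\dots,\theta_\cN$ be a $\delta$-net with $\cN=\cN(T,\delta)$, and let
$\bar P$ be the average of the $P_{\theta_j}$. If
$\|f_\theta-f_{\theta_j}\|_T\le\delta$, then
\[
\KL(P_\theta\|\bar P)\le\log\cN+\KL(P_\theta\|P_{\theta_j})
\le\log\cN+\frac{n\delta^2}{2\sigma^2}.
\]
The $\pi$-average of the left side is at least $I(\theta;d_1,\dots,d_n)$. So the
chain rule and \eqref{eq:gain} give
\begin{equation}\label{eq:budget}
\frac1n\sum_{k=0}^{n-1}E\,v_k
\le2Cs^2\Big(\frac{\log\cN(T,\delta)}n+\frac{\delta^2}{2\sigma^2}\Big).
\end{equation}

Put $\epsilon'=\epsilon\eta/8$. Using Lemma~\ref{lem:cover}, choose first
$\delta$ and then $K$ so that the right side of \eqref{eq:budget} is at most
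$c(\epsilon')\epsilon'/(2B)$ for $n=\lceil K\log T\rceil$. Then there is a
nonrandom $k<K\log T$ with $P(v_k>c(\epsilon'))\le\epsilon'/(2B)$. Let
$Z=\|\hat D_k-g\|_T$, so that $Z\le2B$. Theorem~\ref{thm:var} with $\mu=p_k$
shows that $E[Z\mid\cF_k]\le\epsilon'$ when $v_k\le c(\epsilon')$. Hence
$EZ\le2\epsilon'$.

For $n\ge k$ we have $\hat D_n-\hat D_k=E[g-\hat D_k\mid\cF_n]$, and therefore
\[
\|\hat D_n-g\|_T\le Z+E[Z\mid\cF_n].
\]
By Markov's inequality and Doob's maximal inequality, the probability that the
right side exceeds $\epsilon$ for some $n\ge k$ is at most
$4EZ/\epsilon\le\eta$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:var} also gives a stopping rule that does not depend on $T$. As
soon as $v_n\le c(\epsilon)$, the posterior expectation of the uniform error is
at most $\epsilon$.
\end{remark}

\begin{remark}
The expected information gain of an experiment at time $t$ lies between
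$V_{p_n}(t)/(2s^2)$ and $V_{p_n}(t)/(2\sigma^2)$. Thus the
information-maximizing design of \cite{paninski,kujala} satisfies
\eqref{eq:mine} with $C=s^2/\sigma^2$, and Theorem~\ref{thm:mine} applies to it.
\end{remark}

\section{Identification of every trajectory with model mismatch}
\label{sec:mismatch}

Theorem~\ref{thm:mine} averages over the truth, and it assumes a correct model
and a known noise law. A small change to the rule removes these restrictions.
Following the use of $\epsilon$-equivalence in \cite{DRB}, we regard two outputs
within $\epsilon$ of each other as not worth separating. We weight each member
of the ensemble by the probability that it is \emph{not} equivalent to another
member:
\[
\tilde p_n(d\theta)\propto
p_n\big\{\theta':\|f_{\theta'}-f_\theta\|_T>\epsilon\big\}\;p_n(d\theta).
\]
If the right side is the zero measure, we put $\tilde p_n=p_n$. The
\emph{reweighted MINE} chooses $t_{n+1}$ so that
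\begin{equation}\label{eq:rmine}
\max_{0\le t\le T}V_{\tilde p_n}(t)\le C\,V_{\tilde p_n}(t_{n+1}).
\end{equation}
The estimator is still $\hat D_n=E_{p_n}f_\theta$. On the noise we assume only
that
\begin{equation}\label{eq:subg}
E\big[\exp\langle w,e_{n+1}\rangle\mid\cF_n\big]\le e^{\sigma^2|w|^2/2}
\qquad(w\in\RR^L),
\end{equation}
where $\sigma=0$ is allowed.

\begin{theorem}\label{thm:every}
Consider a switch-and-clock model. Let $\epsilon,\lambda>0$, $C\ge1$ and
$8\lambda\sigma^2\le1$. There are $\delta,\gamma,K>0$, independent of $T$, with
the following property. Let $\pi$ be any prior and $g:[0,T]\to\RR^L$ any
measurable function such that
\[
G=\{\theta:\|f_\theta-g\|_T\le\delta\}
\]
has $\pi(G)>0$. Under \eqref{eq:rmine} and \eqref{eq:subg},
\begin{equation}\label{eq:every}
P\big(\|\hat D_n-g\|_T>3\epsilon\big)\le\frac{K}{\pi(G)}\,e^{-\gamma n}
\qquad\text{for all }n .
\end{equation}
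If $\pi$ is uniform on a minimal $\delta/2$-net, then for a suitable $K'$
independent of $T$ this probability is at most $T^{K'}e^{-\gamma n}$ for every
$g$ within $\delta/2$ of a model output. In particular,
$\nseq(T,\epsilon)=O(\log T)$ for every $\epsilon>0$.
\end{theorem}

The idea is to follow the total weight of the inequivalent pairs.
Theorem~\ref{thm:var} shows that every experiment removes a fixed fraction of
this weight in expectation, whatever the truth may be.

\begin{proof}
We take $\delta\le\min(1,\epsilon)$, to be reduced later. Then
$\|f_\theta-g\|_T\le A:=2B+1$ for all $\theta$. Put
$a_i(\theta)=f(\theta,t_i)-g(t_i)$ and
\[
\cL_n(\theta)=\exp\Big(-\lambda\sum_{i=1}^n
\big(|a_i(\theta)|^2-2\langle a_i(\theta),e_i\rangle\big)\Big),
\]
so that $p_n\propto\cL_n\pi$. Define
\[
\Phi_n=\iint_{\|f_\theta-f_{\theta'}\|_T>\epsilon}
\cL_n(\theta)\cL_n(\theta')\,d\pi\,d\pi .
\]
We first show that
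\begin{equation}\label{eq:Phi}
E\,\Phi_n\le e^{-\gamma_0n}
\end{equation}
for some $\gamma_0>0$ that does not depend on $\delta$, $T$, $\pi$ or $g$. If
$\Phi_0=0$, then $\Phi_n=0$ for all $n$, so assume that $\Phi_0>0$.

Normalize the integrand of $\Phi_n$ to a probability measure on pairs. Both
marginals equal $\tilde p_n$, and the pairs are at distance greater than
$\epsilon$. By the triangle inequality,
$E_{\tilde p_n}\|f_\theta-E_{\tilde p_n}f_\theta\|_T>\epsilon/2$.
Theorem~\ref{thm:var} and \eqref{eq:rmine} therefore give
\begin{equation}\label{eq:split}
E_{\tilde p_n}|a_{n+1}(\theta)|^2\ge V_{\tilde p_n}(t_{n+1})\ge c(\epsilon/2)/C .
\end{equation}
Write $a=a_{n+1}(\theta)$ and $a'=a_{n+1}(\theta')$. By \eqref{eq:subg}, the
next observation multiplies $\cL_n(\theta)\cL_n(\theta')$ by a factor whose
conditional expectation is at most
\[
\exp\big(-\lambda(|a|^2+|a'|^2)+2\lambda^2\sigma^2|a+a'|^2\big)
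\le e^{-\lambda|a|^2/2}\le1-\kappa|a|^2 .
\]
Here we used $8\lambda\sigma^2\le1$, and $\kappa=(1-e^{-\lambda A^2/2})/A^2$.
With \eqref{eq:split}, this gives
$E[\Phi_{n+1}\mid\cF_n]\le(1-\gamma_0)\Phi_n$ for
$\gamma_0=\kappa c(\epsilon/2)/C$. Since $\Phi_0\le1$, \eqref{eq:Phi} follows.

Now let $W_n=\int_G\cL_n\,d\pi$. For $\theta\in G$, \eqref{eq:subg} gives
\[
E\,\cL_n(\theta)^{-1}\le e^{n(\lambda+2\lambda^2\sigma^2)\delta^2}
\le e^{2\lambda\delta^2n}.
\]
By Jensen's inequality, $E\,W_n^{-1}\le\pi(G)^{-1}e^{2\lambda\delta^2n}$.

Let $H=\{\theta:\|f_\theta-g\|_T>\epsilon+\delta\}$. All pairs in $G\times H$
are at distance greater than $\epsilon$, so $W_n\int_H\cL_n\,d\pi\le\Phi_n$.
Hence $p_n(H)\le\Phi_n/W_n^2$. Since $p_n(H)\le1$, H\"older's inequality gives
\[
E\,p_n(H)\le E\big[\Phi_n^{1/3}W_n^{-2/3}\big]
\le(E\,\Phi_n)^{1/3}(E\,W_n^{-1})^{2/3}
\le\frac{e^{-(\gamma_0-4\lambda\delta^2)n/3}}{\pi(G)} .
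\]
Reduce $\delta$ so that $8\lambda\delta^2\le\gamma_0$. Because
$\|\hat D_n-g\|_T\le2\epsilon+A\,p_n(H)$, Markov's inequality yields
\eqref{eq:every} with $\gamma=\gamma_0/6$ and $K=A/\epsilon$.

For the prior on the net, $\pi(G)\ge1/\cN(T,\delta/2)$, and
Lemma~\ref{lem:cover} completes the proof.
\end{proof}

\section{Lower bounds and a dichotomy}\label{sec:lower}

In this section the errors are independent $N(0,\sigma^2I)$ with $\sigma>0$, and
we do not assume (A1)--(A3). By a \emph{switch} we mean a complete orbit in some
$M_\omega$ that joins two hyperbolic closed orbits, at least one of them an
equilibrium, whose outputs differ in the sense of (A3). By a \emph{pulse} we
mean a complete orbit in some $M_\omega$ that has nonconstant output and tends
at both ends to hyperbolic equilibria with the same output value. The two
equilibria may coincide.

\begin{theorem}\label{thm:lower}
Every model satisfies $\nfix(T,\epsilon)=O(T\log T)$ for each $\epsilon>0$. In
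each of the following cases there are $\epsilon_0,c>0$ such that the stated
bound holds for $\epsilon\le\epsilon_0$ and all large $T$.
\begin{enumerate}
\item[(a)] If some complete orbit joins two closed orbits whose outputs differ
in the sense of {\rm(A3)}, then $\nseq(T,\epsilon)\ge c\log T$.
\item[(b)] If the model has a switch, then $\nfix(T,\epsilon)\ge cT$.
\item[(c)] If the model has a pulse, then $\nseq(T,\epsilon)\ge cT$.
\item[(d)] If, for some $\omega$, the dynamics on $M_\omega$ has positive
topological entropy and distinct points of $M_\omega$ have distinct outputs,
then $\nseq(T,\epsilon)\ge cT$.
\end{enumerate}
Each lower bound also holds when the success probability is averaged over a
suitable prior, depending on $T$.
\end{theorem}

The last sentence makes these bounds directly comparable with
Theorem~\ref{thm:mine}. We use two standard testing bounds, whose short proofs
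are given in Section~\ref{sec:lemmas}. In the lemma, \emph{success} means that
$\|\hat D-g\|_T\le\epsilon$ after $n$ experiments.

\begin{lemma}\label{lem:test}
a) Let $g_1,\dots,g_m$ be model outputs at mutual distances greater than
$2\epsilon$. If the average success probability over these outputs is at least
$3/4$, then
\[
n\ge\frac{2\sigma^2}{B^2}\Big(\frac34\log m-\log2\Big).
\]

b) Let $g_j,g_j'$, $1\le j\le m$, be model outputs with
\[
\|g_j-g_j'\|_T>2\epsilon,\qquad
\sup_{0\le t\le T}\sum_{j=1}^m|g_j(t)-g_j'(t)|^2\le A .
\]
Assume either that the design is fixed or that $g_1=\dots=g_m$. If the average
success probability over this list of $2m$ outputs is at least $3/4$, then
$n\ge\sigma^2m/A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the upper bound, take a grid of mesh at most $\epsilon/(2B)$ with $O(T)$
nodes. With $O(\log T)$ replicates per node, all sample means are within
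$\epsilon/2$ of the truth with probability at least $3/4$. Estimate $g(t)$ by
the sample mean at the nearest node.

In cases (a)--(c), let $y:\RR\to\RR^L$ be the output along the given complete
orbit. Every translate of $y$, restricted to $[0,T]$, is a model output.

(a) By compactness of the two closed orbits, there are $w,\rho>0$ such that any
two outputs starting on them, one on each, differ by more than $2\rho$ somewhere
in $[0,w]$. By continuity there is $s_0>0$ such that
\[
\max_{0\le t\le w}|y(a+t)-y(a'+t)|>\rho
\qquad\text{whenever } a\le-s_0,\ a'\ge s_0 .
\]
Fix $s\ge2s_0$ and put $y_j=y(\cdot-js)$. For $j<j'$, the functions $y_j$ and
$y_{j'}$ differ by more than $\rho$ somewhere in $[js+s_0,\,js+s_0+w]$. Hence
the $y_j$ with $1\le j\le(T-s_0-w)/s$ are at mutual distances greater than
$\rho$. Apply Lemma~\ref{lem:test}(a) with $\epsilon\le\rho/2$.

(b) Use the same functions. If one end of the switch is a periodic orbit, take
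$s$ to be a multiple of its period. A solution that tends to a hyperbolic closed
orbit approaches a solution on that orbit at an exponential rate
\cite[Chapter IX]{hartman}. So $|y(t)-y(t-s)|$ decays exponentially as
$t\to\pm\infty$, and
\[
\sup_t\sum_j|y_{2j}(t)-y_{2j+1}(t)|^2<\infty .
\]
Apply Lemma~\ref{lem:test}(b) to the pairs $(y_{2j},y_{2j+1})$ provided by (a).
Their number is of order $T$.

(c) Let $y_*$ be the common output of the two equilibria, and shift time so that
$y(0)\ne y_*$. The difference $y-y_*$ decays exponentially at both ends. Apply
Lemma~\ref{lem:test}(b) with $g_j\equiv y_*$ and $g_j'=y(\cdot-j)$ for
$1\le j\le T$, and with $\epsilon<|y(0)-y_*|/2$.

(d) Positive entropy provides $a,c_1>0$ such that, for every large $T'$, there
are at least $e^{c_1T'}$ trajectories in $M_\omega$, any two of which are at
distance at least $a$ at some time in $[0,T']$. By compactness there are
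$w,\rho>0$ such that states at distance at least $a$ have outputs differing by
more than $\rho$ somewhere in $[0,w]$. Take $T'=T-w$ and apply
Lemma~\ref{lem:test}(a) with $\epsilon\le\rho/2$.
\end{proof}

For a broad class of systems these results leave no intermediate case.

\begin{theorem}\label{thm:dichotomy}
Let $X$ be a compact connected manifold without boundary, with $\dim X\ge2$.
Consider a $C^1$ vector field on $X$ with unknown initial state, and suppose
that distinct initial states have distinct outputs. Assume that the vector field
satisfies Axiom A and has no cycles, or that $\dim X=3$ and it belongs to a
certain $C^1$-open and dense set. Then, for all small $\epsilon$ and as
$T\to\infty$, exactly one of the following holds:
\begin{enumerate}
\item[(i)] the flow has zero entropy, and
$c\log T\le\nseq(T,\epsilon)\le K\log T$;
\item[(ii)] the flow has positive entropy, and
$cT\le\nseq(T,\epsilon)\le KT\log T$.
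\end{enumerate}
In case {\rm(i)}, if the flow has an equilibrium, then $\nfix(T,\epsilon)\ge cT$.
\end{theorem}

\begin{proof}
The nonwandering set of an Axiom A flow is a finite union of hyperbolic basic
sets. Each of them is either a single closed orbit or has positive entropy
\cite{smale,bowen}. In dimension three, Gan and Yang \cite{GY} proved that every
$C^1$ vector field is a $C^1$ limit either of Morse--Smale fields or of fields
with a transverse homoclinic orbit to a hyperbolic periodic orbit. Both
properties are open, and the second implies positive entropy. We take the union
of these two open sets.

If the entropy is positive, then (ii) follows from Theorem~\ref{thm:lower}.
Otherwise the nonwandering set consists of finitely many hyperbolic closed
orbits without cycles. Then (A1) and (A2) hold, and (A3) holds by the assumption
on the output. Theorem~\ref{thm:every} gives the upper bound in (i). Finitely
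many closed orbits cannot fill $X$, so there is a connecting orbit, and
Theorem~\ref{thm:lower}(a) gives the lower bound. Finally, a hyperbolic
equilibrium has a nontrivial stable or unstable manifold. Any nonconstant orbit
in that manifold is a switch, so Theorem~\ref{thm:lower}(b) applies.
\end{proof}

\section{Proofs of Supporting Lemmas}\label{sec:lemmas}

\subsection{Lemma~\ref{lem:plateau}} (Decomposition into plateaus)

\begin{proof}
Fix $\omega_*$ with $M_{\omega_*}\ne\emptyset$, and let
$\Lambda_1,\dots,\Lambda_q$ be its closed orbits. We construct everything for
$\omega$ near $\omega_*$ and then use compactness. Fix a Riemannian distance on
$X$, and let $U_i(r)$ be the open $r$-neighbourhood of $\Lambda_i$. We always
take $r$ so small that the closures of these sets are disjoint. All trajectories
considered below start in $\Theta$.

We repeatedly use the following consequence of compactness and continuous
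dependence. If $\omega_k\to\omega_*$, if $x_k$ are trajectories for $\omega_k$,
and if $u_k\to\infty$, then a subsequence of $x_k(u_k+\cdot)$ converges locally
uniformly to a complete orbit in $M_{\omega_*}$.

\medskip
\emph{Step 1: trajectories are close to periodic signals.}
We claim that if $r$ is small and $\omega$ is close to $\omega_*$, then the
output of a trajectory that stays in $U_i(r)$ during an interval $I=[s,s')$ is
within $\delta$ on $I$ of $h_i(\nu t+\varphi)$. Here $h_i$ depends only on
$\omega_*$ and $i$, and $\nu$ is bounded. For an equilibrium this follows from
continuity, with $h_i$ constant and $\nu=0$.

Suppose that $\Lambda_i$ is periodic with least period $p_*$. Let
$\Gamma:\RR/\mathbb Z\to\Lambda_i$ be such that $t\mapsto\Gamma(t/p_*)$ is a
solution, and put $h_i=\beta(\omega_*,\Gamma(\cdot))$. Take a small transversal
disc through $z_*=\Gamma(0)$ whose closure meets $\Lambda_i$ only at $z_*$. The
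return map $\mathcal P_\omega(z)$ and the return time $p(\omega,z)$ are $C^1$
near $(\omega_*,z_*)$. By (A2), the derivative $D$ of $\mathcal P_{\omega_*}$ at
$z_*$ is hyperbolic. Hence $\mathcal P_\omega$ has a fixed point $z_\omega$ that
tends to $z_*$ as $\omega\to\omega_*$. Put $p_\omega=p(\omega,z_\omega)$. Below,
$o(1)$ denotes a quantity that tends to zero as $r\to0$ and
$\omega\to\omega_*$, uniformly in the trajectory and in $I$.

The trajectory crosses the disc, at distance $o(1)$ from $z_*$, at some time
$s_0\in[s,s+2p_*]$. Let $s_1<s_2<\cdots$ be the subsequent return times that lie
in $I$, and let $z_k=x(s_k)$. Then $z_k=z_*+o(1)$, and every $t\in I$ is within
$2p_*$ of some $s_k$.

Split $z_k-z_\omega=a_k+b_k$ into stable and unstable components of $D$. Choose
a norm that is the sum of norms on the two subspaces, such that $D$ on the
stable subspace and $D^{-1}$ on the unstable subspace have norm at most
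$\chi<1$. Since
$z_{k+1}-z_\omega=D(z_k-z_\omega)+o(1)|z_k-z_\omega|$, we have
\[
|a_{k+1}|\le\chi|a_k|+o(1)|z_k-z_\omega|,\qquad
|b_k|\le\chi|b_{k+1}|+o(1)|z_k-z_\omega| .
\]
Summing these inequalities over $0\le k<l$ gives
\[
\sum_{k=0}^l|z_k-z_\omega|\le\frac{|a_0|+|b_l|}{1-\chi-o(1)}=o(1),
\]
uniformly in $l$. The return time is Lipschitz, so $s_k=s_0+kp_\omega+o(1)$
uniformly in $k$.

If $t\in I$ and $|t-s_k|\le2p_*$, continuous dependence shows that $x(t)$ is
within $o(1)$ of $\Gamma((t-s_k)/p_*)$. This point is within $o(1)$ of
$\Gamma((t-s_0)/p_\omega)$. The claim follows, with $\nu=1/p_\omega$ and
$\varphi=-s_0/p_\omega$ modulo $1$.

\medskip
\emph{Step 2: different closed orbits can be told apart.}
By (A3) and compactness, there are $w,b>0$ such that
\[
\int_0^w|f_{(\omega_*,x)}-f_{(\omega_*,x')}|^2\ge2b
\qquad(x\in\Lambda_i,\ x'\in\Lambda_j,\ i\ne j).
\]
For small $r$, continuity shows that the integral remains at least $b$ for
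$(\omega,x),(\omega',x')\in\Theta$ with $\omega,\omega'$ close to $\omega_*$,
$x\in U_i(r)$ and $x'\in U_j(r)$. From now on we fix an $r$ for which Steps 1
and 2 both hold.

\medskip
\emph{Step 3: the closed orbits are visited in order.}
We claim that there is $r'\in(0,r)$ with the following property for $\omega$
close to $\omega_*$:
\begin{quote}
$(*)$ If $x(s)\in U_i(r')$ and $x(s')\in U_j(r')$ with $s<s'$, then $j\ge i$. If
moreover $j=i$, then $x(t)\in U_i(r)$ for all $t\in[s,s']$.
\end{quote}
It suffices to prove a statement about sequences. Suppose that
$\omega_k\to\omega_*$, and that $x_k:[0,s_k]\to X$ are trajectory segments that
do not stay in $U_i(r)$ and satisfy
\[
\operatorname{dist}(x_k(0),\Lambda_i)\to0,\qquad
\operatorname{dist}(x_k(s_k),\Lambda_j)\to0 .
\]
We show that $j>i$, by downward induction on $i$.

Let $u_k$ be the first time that $x_k$ leaves $U_i(r)$. Since $\Lambda_i$ is
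invariant, $u_k\to\infty$. Along a subsequence, $x_k(u_k+\cdot)$ converges to a
complete orbit $z$ in $M_{\omega_*}$. This orbit lies in $\overline{U_i(r)}$ for
$t\le0$, and $z(0)$ is at distance $r$ from $\Lambda_i$. So $z$ is not a closed
orbit, and its backward limit is $\Lambda_i$. By (A1), its forward limit is some
$\Lambda_{i'}$ with $i'>i$. In particular, the case $i=q$ cannot occur.

We have $s_k-u_k\to\infty$, because otherwise $z$ would reach $\Lambda_j$ in
finite time. Hence there are $u_k'\in[u_k,s_k]$ with
$\operatorname{dist}(x_k(u_k'),\Lambda_{i'})\to0$. If $j=i'$, we are done. If
not, the segments on $[u_k',s_k]$ leave $U_{i'}(r)$ for large $k$, and the
induction hypothesis gives $j>i'>i$. This proves $(*)$.

\medskip
\emph{Step 4: definition of the plateaus.}
There is $S_0$ such that, for $\omega$ close to $\omega_*$, every trajectory
segment of length $S_0$ meets $\bigcup_iU_i(r')$. Otherwise a limit of longer
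and longer segments would be a complete orbit in $M_{\omega_*}$ that avoids this
open set, contrary to (A1).

Take $S\ge S_0+1$, larger also than $w$ and than the frequencies in Step 1.
Define
\[
\tau_i(\theta)=\sup\big\{t\ge0:x(t)\in U_1(r')\cup\dots\cup U_i(r')\big\},
\]
with $\sup\emptyset=0$. These functions are lower semicontinuous and
nondecreasing in $i$, and $\tau_q=\infty$.

Let $t\in P_i(\theta)$. There is $s\in(\tau_{i-1},\tau_{i-1}+S]$ with
$x(s)\in U_j(r')$ for some $j$, and $j\ge i$ by the definition of $\tau_{i-1}$.
There is also $s'>t$ with $x(s')\in U_{j'}(r')$ for some $j'\le i$. By $(*)$, we
have $j=j'=i$ and $x(t)\in U_i(r)$. Steps 1 and 2 now give (a) and (b) for all
parameters in a neighbourhood of $\omega_*$.

Finally, cover the projection of $\Theta$ to $\RR^N$ by finitely many such
neighbourhoods. Make them disjoint, and let the cells be their preimages in
$\Theta$. Use the largest $S$, the smallest $b$ and the largest $q$, setting any
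additional $\tau_i$ equal to $\infty$. Increasing $S$ preserves (a) and (b).
\end{proof}

\subsection{Lemma~\ref{lem:cover}} (Polynomial growth of the dynamics space)

\begin{proof}
Apply Lemma~\ref{lem:plateau} with $\delta$. Let $B_1\ge1$ be a Lipschitz
constant for $\mathcal H$, and put $k=\lceil2B_1/\delta\rceil$. By the
Arzel\`a--Ascoli theorem, there is a finite $\delta$-net for the functions on
$[0,S+1]$ that are bounded by $B$ and are $B$-Lipschitz. To each $\theta$ we
attach a record consisting of:
\begin{enumerate}
\item the integers $l_i=\lfloor\min(\tau_i,T)\rfloor$, for $0\le i<q$;
\item for each $l_i$, an element of the net within $\delta$ of
$f_\theta(l_i+\cdot)$;
\item for each plateau, the function $h$ and the integers
$\lfloor kT\nu\rfloor$ and $\lfloor k\varphi\rfloor$.
\end{enumerate}
There are $O(T^{2q})$ possible records.

Suppose that $\theta$ and $\theta'$ have the same record. On each interval
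$[l_i,l_i+S+1]$ their outputs differ by at most $2\delta$. Any other
$t\in[0,T]$ lies in plateaus of $\theta$ and $\theta'$ with the same index.
There the outputs differ by at most
\[
2\delta+B_1\big(|\nu-\nu'|T+|\varphi-\varphi'|\big)\le3\delta .
\]
Thus $\cN(T,3\delta)=O(T^{2q})$, and the lemma follows.
\end{proof}

\subsection{Lemma~\ref{lem:test}} (Testing bounds)

\begin{proof}
Let $P_g$ be the law of the times, the data and any auxiliary randomness when
the truth is $g$. By the chain rule,
\begin{equation}\label{eq:KL}
\KL(P_g\|P_{g'})=\frac1{2\sigma^2}\,E_g\sum_{i=1}^n|g(t_i)-g'(t_i)|^2 .
\end{equation}

(a) Taking $g'=0$ in \eqref{eq:KL} shows that the information in the data about
a uniformly chosen index is at most $nB^2/(2\sigma^2)$. A successful estimate
determines the index, so Fano's inequality gives the bound.

(b) Under either assumption, the law of the times under $P_{g_j}$ does not
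depend on $j$. Summing \eqref{eq:KL} over $j$ gives
\[
\sum_{j=1}^m\KL(P_{g_j}\|P_{g_j'})\le\frac{nA}{2\sigma^2}.
\]
By Pinsker's inequality and concavity, the average total variation distance
within the pairs is at most $(nA/(4\sigma^2m))^{1/2}$. No estimate is successful
for both members of a pair. So an average success probability of $3/4$ forces
this average distance to be at least $1/2$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A genetic toggle switch}
The toggle switch of \cite{GCC}, with Hill coefficient two, is
\[
\dot u=\frac{\omega_1}{1+v^2}-u,\qquad \dot v=\frac{\omega_2}{1+u^2}-v .
\]
Let $(\omega_1,\omega_2)\in[1,4]^2$ and $(u,v)\in[0,4]^2$, and suppose that only
$u$ is measured. The square of states is forward invariant. At an equilibrium,
$u$ determines $v$ and is a root of a nonzero polynomial. So there are finitely
many equilibria, and they have distinct outputs.

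The divergence equals $-2$. This rules out periodic orbits and closed chains of
connecting orbits, so the Poincar\'e--Bendixson theorem gives (A1). The model is
therefore a switch-and-clock model on the whole parameter box, including the
bifurcation values at the boundary of the bistable region.

At $\omega=(3,3)$ there is a hyperbolic saddle on the diagonal, and there are
two hyperbolic sinks, given by $uv=1$ and $u+v=3$. The unstable manifold of the
saddle provides a switch. Hence MINE needs $O(\log T)$ experiments, this order
is optimal, and fixed designs need at least order $T$. With exact data, by
contrast, nine generic measurements suffice for every $T$ \cite{sontag}.

\subsection{An oscillator at the onset of rhythm}
Consider the Hopf normal form
\[
\dot z=(\omega_1+i\omega_2)z-|z|^2z,\qquad
(\omega_1,\omega_2)\in[-1,1]\times[1,2],\quad |z|\le1,
\]
with output $\operatorname{Re}z$. For $\omega_1\le0$ the only complete orbit in
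the disc is the origin. For $\omega_1>0$ there is also a hyperbolic limit cycle,
and all other complete orbits run from the origin to the cycle. Thus (A1)--(A3)
hold, and the model has a switch. The amplitude, frequency, phase and onset time
of the rhythm are all unknown. Again MINE needs $O(\log T)$ experiments, and
fixed designs need at least order $T$.

\subsection{None of the hypotheses can be removed}
A homoclinic orbit to a hyperbolic equilibrium violates (A1), and it is a pulse
when the full state is observed. The model $\dot x=x(1-x)$ on $[0,1]$, with
output $x(1-x)$, violates only (A3), and it also has a pulse. In both cases
Theorem~\ref{thm:lower}(c) gives $\nseq\ge cT$.

The role of (A2) is less obvious, since degenerate equilibria do no harm.
Consider
\[
\dot r=\omega^4-r^4,\qquad \dot\psi=1+4\omega(\omega^2-r^2),
\]
for $0\le\omega\le1$, $|r|\le\omega$ and $\psi\in\RR/2\pi\mathbb Z$, with output
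$(r,\cos\psi,\sin\psi)$. The closed orbits are $r=\pm\omega$. Conditions (A1)
and (A3) hold, and (A2) fails only at $\omega=0$.

Let $Y'=1-Y^4$ with $Y(0)=0$, and put $\Psi=\pi+4\arctan Y$. Then $\Psi$
increases from $0$ to $2\pi$, converging exponentially at both ends, and
$\Psi(0)=\pi$. For each $j$,
\[
r(t)=\omega Y(\omega^3t-j),\qquad \psi(t)=t+\Psi(\omega^3t-j)
\]
is a solution, whose output we call $g_j'$. It passes from one cycle to the
other while its phase slips by exactly one turn. Let $g$ be the output of the
solution $r=-\omega$, $\psi=t$.

Take $\omega=T^{-1/5}$ and $m=\lfloor T^{2/5}\rfloor$. For $1\le j\le m$ we have
$\|g_j'-g\|_T\ge2$, as one sees at $t=j/\omega^3$. Moreover,
\[
\sup_t\sum_{j=1}^m|g_j'(t)-g(t)|^2\le4\omega^2m+O(1)=O(1).
\]
Lemma~\ref{lem:test}(b) gives $\nseq(T,\epsilon)\ge cT^{2/5}$ for $\epsilon<1$.
So a single degenerate cycle can raise the cost from logarithmic to polynomial.

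\section{Conclusion}
The benefit of sequential design for dynamics identification is governed by the
qualitative dynamics of the model. For switch-and-clock models, small pointwise
variance implies small uniform error on every horizon. As a result, MINE
identifies the dynamics with $O(\log T)$ experiments. When the model has a
switch, this order is optimal and is exponentially smaller than what any fixed
design requires. For pulses and observable chaos, no design improves on a
replicated grid by more than a logarithmic factor.

Some questions remain. Our constants come from compactness arguments, and we
have not determined how they depend on the tolerance or on the dimension. We
count experiments, and not the cost of sampling from $p_n$ or of maximizing the
variance. The guarantee for individual trajectories is proved for the reweighted
rule only. Finally, the last example suggests that bifurcations of periodic
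orbits have their own polynomial exponents, and it would be interesting to
classify them.

\end{document}
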